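# Universally Consistent Distance-Based Tests of Bounded Order Exist on $L_p$ If and Only If $p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy distance, distance covariance, maximum mean discrepancy with a radial kernel, and ball divergence all average a function of the distances among a bounded number of observations. On $L_p[0,1]$ with $1\le p\le2$, pairs of observations suffice to detect every difference between two laws. For $p>2$ the underlying positivity fails, and it has been unclear whether triples, quadruples or larger groups can restore consistency. We prove that they cannot. For every $p>2$ and every $k$, we construct two mutually singular laws on a compact subset of $L_p$ under which the distances to any $k$ points of that subset have the same joint distribution. We then show that no two-sample or independence test of bounded order is consistent against all alternatives, even with data-dependent kernels and permutation calibration. The result is sharp: for $p>2$, universally consistent tests of order $m_n$ exist exactly when $m_n\to\infty$. The same laws prevent radial basis networks and boosted comparison trees of bounded depth from reducing any convex margin risk, although the Bayes error is zero.

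## 1 Introduction

Many learning methods access their data only through pairwise distances. In two-sample and independence testing, the main examples are energy distance (Székely and Rizzo, 2013), distance covariance (Székely et al., 2007), and maximum mean discrepancy with a radial kernel (Gretton et al., 2012). Their ability to detect every alternative comes from an embedding into Hilbert space (Lyons, 2013; Sejdinovic et al., 2013).

Several methods are designed for distances that lack such an embedding. They use the full distribution of interpoint distances (Maa et al., 1996; Betken et al., 2025), or they inspect more than two observations at a time. The second group includes ball divergence and ball covariance (Pan et al., 2018, 2020), metric distribution functions (Wang et al., 2024), and distance profiles (Dubey et al., 2024; Chen and Dubey, 2024). Their identification theorems require additional conditions, such as finite dimension, regular densities, full support, doubling or negative type.

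A basic example is functional data. To emphasize short, large deviations between curves, an analyst may compare them in $L_4$ or in the supremum norm rather than in $L_2$. None of the conditions above need hold. This leads to the question studied here:

> Is there a fixed $m$, and a test built from the distances within groups of $m$ observations, that is consistent against all alternatives on $L_p$?

The closest results point in both directions. Davies (1971) constructed a compact metric space carrying two distinct measures that agree on all balls. His example uses a specially built metric and concerns one centre at a time. In contrast, balls determine measures on every separable Banach space (Preiss and Tišer, 1991), but there the centres range over the whole space, whereas a statistic has only the observations. Distance matrices of all sizes together determine a metric measure space (Gromov, 1999), a fact used for testing by Blumberg et al. (2018), but this gives no bound on the size. To our knowledge, the question was open for every $p>2$.

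We settle it for all $p$. Our contributions are the following.

- For every $p>2$ and $k$, we construct compactly supported, mutually singular laws on $L_p$ that cannot be distinguished by the distances to $k$ points of their supports. This extends Davies' phenomenon to any number of centres, and to classical uniformly convex spaces.
- We prove an information-theoretic lower bound that covers all statistics of a given order simultaneously. It allows bandwidth selection, aggregation over kernels, studentization and permutation calibration.
- We determine the necessary order. Order two suffices for $p\le2$, as is known. For $p>2$ the order must diverge, and any rate of divergence suffices.
- We obtain exact impossibility results for tests with a bounded number of distance evaluations per observation, and for convex risk minimization over distance features.

Section 2 fixes the notation and the class of tests. Section 3 constructs the laws. Section 4 gives the results on testing and learning, and Section 5 concludes. Complete proofs are in the supplementary material that follows.

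## 2 Preliminaries

### 2.1 Notation

We write $L_p$ for the real space $L_p[0,1]$, $[n]=\{1,\dots,n\}$, and $I[\cdot]$ for an indicator. For a signed measure $\sigma$, we denote its Jordan parts by $\sigma^\pm$ and its total variation norm by $\|\sigma\|$. For laws, $d_{TV}(P,Q)=\|P-Q\|/2$. A kernel on a finite set $\mathcal X$ is a real function $K$ on $\mathcal X\times\mathcal X$, and $K^\top(x,y)=K(y,x)$.

### 2.2 Tests of Bounded Order

Let $P,Q$ be Borel laws on a separable metric space. The data under $(P,Q)$ are i.i.d. pairs $(Z_i,Y_i)$, $i\in[n]$. The label $Y_i$ is a fair sign, and $Z_i$ has law $P$ if $Y_i=1$ and law $Q$ otherwise. The null hypothesis $P=Q$ says that $Z_i$ and $Y_i$ are independent, so this is both a two-sample and an independence problem. We write $M=(P+Q)/2$.

**Definition 2.1.** The *pattern* of an ordered $m$-tuple of distinct indices consists of its labels and its pairwise distances. Let $\Pi_{n,m}$ be the empirical distribution of the patterns of all such tuples. A *statistic of order $m$* is a measurable function of $\Pi_{n,m}$, which may depend on $n$. A *test of order $m$* is either a rejection probability that is a statistic of order $m$, or the permutation test based on a real statistic of order $m$.

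The permutation test rejects when at most a fraction $\alpha$ of the label permutations give a statistic at least as large as the observed one. Here $\alpha\in(0,1)$ is fixed. A sequence of tests is *universally consistent* if its rejection probability has limit superior at most $\alpha$ whenever $P=Q$, and tends to one whenever $P\ne Q$.

Every U- or V-statistic of degree at most $m$ in the distances and labels has order $m$. So does any function of a collection of such statistics. For example, radial maximum mean discrepancy with a median or optimized bandwidth has order two, ball divergence has order four, and unweighted ball covariance has order six.

### 2.3 Classical Results

We use four published facts.

**(F1)** Let $1\le p<\infty$. A separable metric space embeds isometrically in $L_p$ if the distance matrix of each finite subset is a limit of distance matrices of points in $L_p$ (Bretagnolle et al., 1966; Dacunha-Castelle and Krivine, 1972).

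**(F2)** Let $S_t$ be a sum of $t$ i.i.d. vectors in $\mathbb Z^D$ with mean $\mu$ and finite support, where the differences of support points generate $\mathbb Z^D$. Let $g$ be the centred normal density with the covariance of one summand. Then
$$\sup_y\big|t^{D/2}\Pr(S_t=y)-g\big((y-t\mu)/\sqrt t\big)\big|\to0$$
(Bhattacharya and Rao, 1976, Section 22).

**(F3)** A U-statistic $U$ of degree $m$ with kernel in $[-1,1]$ satisfies $\Pr\{\pm(U-EU)\ge t\}\le\exp(-\lfloor n/m\rfloor t^2/2)$ for each sign (Hoeffding, 1963).

**(F4)** For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically in a separable Hilbert space (Schoenberg, 1938). The Gaussian kernel on a separable Hilbert space is characteristic (Ziegel et al., 2024).

## 3 Indistinguishable Laws on $L_p$

Throughout this section, $2<p<\infty$ and $k\ge1$ are fixed, and $q=k+1$.

### 3.1 Scaffolds

We build the laws from finite models. A point of a finite model stands for a cluster whose internal geometry has not yet been specified.

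**Definition 3.1.** A symmetric kernel $\rho$ on a finite set is *realizable* if, for every finite list $x_1,\dots,x_N$, with repetitions allowed, there are $f_1,\dots,f_N\in L_p$ such that
$$\|f_a-f_b\|_p^p=\rho(x_a,x_b)\qquad\text{for all }a\ne b.$$

The diagonal value $\rho(x,x)$ may be positive, because it describes two different members of one cluster.

A *cube* in a set $\mathcal X$ is any map $\phi:\{0,1\}^q\to\mathcal X$, not necessarily injective. Its *parity measure* is $\partial\phi=\sum_s(-1)^{|s|}\delta_{\phi(s)}$, where $|s|=\sum_i s_i$.

**Definition 3.2.** A *scaffold of resolution $r>0$* consists of a finite set $\mathcal X$, a realizable kernel $\rho$, and a family of cubes whose images cover $\mathcal X$, such that:

(i) $\rho(\phi(s),\phi(t))=r$ for every cube $\phi$ of the family and all $s,t$;

(ii) for any cubes $\phi,\psi$ of the family, there is $i\in[q]$ such that $\rho(\phi(s),\psi(t))$ is a function of $(s_i,t)$.

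A signed measure is *hidden* if it is a linear combination of the parity measures of the family.

By (ii), any $k$ points see at most $k$ of the $k+1$ coordinates of a cube. Summing over an unseen coordinate shows that every hidden measure satisfies
$$\sum_x\sigma(x)\,F\big(\rho(a_1,x),\dots,\rho(a_k,x)\big)=0\tag{1}$$
for all $a_1,\dots,a_k\in\mathcal X$ and all functions $F$.

### 3.2 Refining a Scaffold

The main step reduces the resolution while leaving a hidden measure almost unchanged. We replace each point by words of length $\ell$, and pass between the vertices of an old cube by changing a bounded number of letters at a time. Each change is concealed by a correction supported on stars with at most $T$ leaves in an auxiliary graph.

The corrections have total mass of order $\ell/T$. Realizing them in $L_p$ requires a resolution of order $rT^{1/2+1/p}/\ell$. These two quantities can be made small simultaneously precisely when $p>2$.

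**Lemma 3.3.** Let $(\mathcal X,\rho)$ be a scaffold of resolution $r$, let $\sigma$ be hidden, and let $\eta>0$. There are a scaffold $(\mathcal X',\rho')$ of resolution $r'\le\eta$, a hidden measure $\sigma'$ on it, and disjoint nonempty sets $D(x)\subset\mathcal X'$, $x\in\mathcal X$, with uniform laws $U_x$, such that:

(a) For $z\in D(x)$ and $z'\in D(y)$, we have $\rho'(z,z')=\rho(x,y)+r'$ if $x\ne y$. If $x=y$, then $r'\le\rho'(z,z')\le r+r'$, and the upper bound is attained with $U_x\otimes U_x$-probability at least $1-\eta$.

(b) For each $z\in\mathcal X'$ there is $x$ with $\rho'(z,z')\le r+r'$ for all $z'\in D(x)$. Also, $\max\rho'\le\max\rho+r'$.

(c) $\big\|\sigma'-\sum_x\sigma(x)U_x\big\|\le\eta$.

Iterating the lemma gives our main construction.

**Theorem 3.4.** Let $2<p<\infty$, $k\ge1$ and $\varepsilon\in(0,1)$. There are a compact set $\mathcal K\subset L_p$ and mutually singular laws $P,Q$ on $\mathcal K$ such that:

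(a) For all $a_1,\dots,a_k\in\mathcal K$, the vector $(\|Z-a_1\|_p,\dots,\|Z-a_k\|_p)$ has the same law under $Z\sim P$ and $Z\sim Q$.

(b) There are compact sets $K_0,K_1\subset\mathcal K$ at distance $\operatorname{diam}\mathcal K$ from each other, with $P(K_0)\ge1-\varepsilon$ and $Q(K_1)\ge1-\varepsilon$.

Thus $P$ and $Q$ agree on every Boolean combination of $k$ balls centred in $\mathcal K$, while their Wasserstein distance is almost the diameter of $\mathcal K$.

**Remark 3.5.** Davies' construction rests on finite graphs with signed weights that vanish on every closed neighbourhood but have nonzero total. This cannot be done with two centres. Let $A$ be the adjacency matrix with unit diagonal, and $W$ the diagonal matrix of weights. Vanishing on all pairwise intersections means $AWA=0$. Then $WA$ is nilpotent, so the total weight $\operatorname{tr}(WA)$ is zero. Our construction instead cancels mass along increasingly long chains.

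**Remark 3.6.** Telescoping with a gain of $T^{1/p-1/2}$ has a precedent in the constructions of spaces without the approximation property (Enflo, 1973; Davie, 1973; Szankowski, 1978). The correction on a single star is a dual form of the polynomial argument for the OR function (Nisan and Szegedy, 1994); see also Bogdanov et al. (2016). We prove the statements we need directly.

## 4 The Order Needed for Consistency

### 4.1 A Lower Bound for All Statistics of a Given Order

Equality of population values does not by itself exclude a consistent test. A test could exploit fluctuations, or change its kernel with $n$. To exclude this, we choose sample sizes at which the data resolve one scaffold thoroughly and do not yet resolve the next. At those sizes, $\Pi_{n,m}$ is a function of finitely many integer counts. By (1), the means and covariances of these counts agree under the two hypotheses, and the local limit theorem makes their laws merge.

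**Theorem 4.1.** Let $2<p<\infty$, $m\ge2$ and $\varepsilon\in(0,1/2)$, and let $\mathcal N\subset\mathbb N$ be infinite. There are compactly supported laws $P,Q$ on $L_p$ with $d_{TV}(P,Q)=1-2\varepsilon$, and an increasing sequence $n_j\in\mathcal N$, such that:

(a) The total variation distance between the laws of $\Pi_{n_j,m}$ under $(P,Q)$ and under $(M,M)$ tends to zero.

(b) Under $(P,Q)$, the rejection probability of every sequence of permutation tests of order $m$ has limit superior at most $\alpha$ along $n_j$.

The alternative and the sample sizes do not depend on the test.

### 4.2 The Sharp Threshold

For the matching upper bound, we compare labels within the Voronoi cells of a growing number of observations. Such partitions were used for classification in metric spaces by Györfi and Weiss (2021).

**Theorem 4.2.** Let $2\le m_n\le n$.

(a) For $1\le p\le2$, there are universally consistent tests of order two on $L_p$.

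(b) On $L_p$ with $2<p<\infty$, and on $C[0,1]$ with the supremum norm, universally consistent tests of orders $m_n$ exist if and only if $m_n\to\infty$.

Part (a) is a known consequence of (F4), included to complete the dichotomy.

### 4.3 Distance Budgets and Convex Risk Minimization

The next two statements hold at every sample size.

**Theorem 4.3.** Let $P,Q,\mathcal K$ be as in Theorem 3.4.

(a) Suppose a randomized test sees the labels and adaptively queries distances between observations, with each observation occurring in at most $k$ queries. Its rejection probability is the same under $(P,Q)$ as under $(M,M)$.

(b) Let $f$ be a finite sum of bounded measurable functions, each depending on the distances to at most $k$ points of $\mathcal K$. Then $E\varphi(Yf(Z))\ge\varphi(0)$ for every convex $\varphi:\mathbb R\to\mathbb R$, although the Bayes error is zero.

Part (b) covers radial basis networks of any width centred at training points. It also covers sums of trees of depth at most $k/2$ whose nodes ask which of two training points is nearer. It concerns convex risks, such as the squared, hinge and logistic risks, and makes no claim about the misclassification rate of $\operatorname{sign}f$.

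## 5 Conclusion

The value $p=2$ is the exact boundary for distance-based testing of bounded order on $L_p$. Up to this boundary, pairs suffice. Beyond it, no fixed group size suffices, whatever kernels are used and however they are tuned, while every diverging group size does.

Our construction uses the nonatomic structure of $[0,1]$. It does not decide the question for the sequence spaces $\ell_p$ with $p>2$, or for Wasserstein spaces over $\mathbb R^d$. Statistics based on nearest-neighbour graphs or spanning trees do not have bounded order and are outside its scope.

## Supplementary Material

In Sections S.1–S.3, $C$ denotes a positive constant depending only on $p$ and $q$, which may change between occurrences.

### S.1 Realizing Kernels in $L_p$

A symmetric kernel $K$ has *budget* $g:\mathcal X\to[0,\infty)$ if $g(x)+g(y)+K(x,y)$ is realizable.

Placing realizations on disjoint subintervals shows that the realizable kernels form a convex cone. Hence budgets add and scale. Disjointly supported functions realize $g(x)+g(y)$ for every $g\ge0$, so a budget can always be increased.

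**Lemma S.1.** For $s,t:\mathcal X\to[-1,1]$ and $N\ge1$, the kernel $s(x)t(y)+t(x)s(y)$ has budget
$$C\big(N^{1/p}|s|+N^{1/p-1}|t|\big).$$

*Proof.* Put $\Phi(a,b)=|a-b|^p-|a|^p-|b|^p$, and extend $\Phi$ bilinearly to finitely supported measures on $\mathbb R$. Let $\pi_x$ be finitely supported subprobability measures, and complete them to laws by adding mass at zero. Since $\Phi(0,\cdot)=0$, independent random variables with these laws show that
$$\Phi(\pi_x,\pi_y)\ \text{ has budget }\ x\mapsto\int|a|^p\,d\pi_x(a).\tag{2}$$

First suppose $s,t\ge0$. Taking $\pi_x=s(x)(\delta_1+\delta_{-1})/2$ in (2) shows that
$$s(x)s(y)\ \text{ has budget }\ s/(2^{p-1}-2).\tag{3}$$
Here we used $p>2$. The same holds for $t$.

Choose $0<a\le b$ with $a^p=N^{1/p-1}$ and $b^p=N^{1/p}$, so that $ab^{p-1}=1$. For $\pi_x=\{s(x)\delta_b+t(x)\delta_{\pm a}\}/2$,
$$4\Phi(\pi_x,\pi_y)=\Phi(\pm a,b)\{s(x)t(y)+t(x)s(y)\}-2b^ps(x)s(y)-2a^pt(x)t(y).$$
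We cancel the last two terms using (3). The first term therefore has budget $C(b^ps+a^pt)$. Moreover,
$$\Phi(a,b)\le(b-a)b^{p-1}-b^p=-1,\qquad \Phi(-a,b)\ge pab^{p-1}-a^p\ge1.$$
So both signs of $s(x)t(y)+t(x)s(y)$ have this budget. The general case follows by splitting $s$ and $t$ into positive and negative parts. ∎

A *matching kernel of size $N$* is specified by giving each point $z$ two lists:

- a *set list* of at most $q$ entries (key, set), each set having at most $N$ elements;
- an *element list* of at most $qN$ entries (key, element).

No key is repeated within a list. The value $K(z,z')$ counts the keys that occur both in the set list of $z$ and in the element list of $z'$, and for which the element belongs to the set.

**Lemma S.2.** If $K$ is a matching kernel of size $N$, then both $\pm(K+K^\top)$ have the constant budget $CN^{1/2+1/p}$.

*Proof.* Give each element $w$ an independent fair sign $\xi_w$. For a nonempty set $S$ with $|S|\le N$, let $\xi_S=\sum_{w\in S}\xi_w$ and $\gamma_S=E|\xi_S|/|S|$. Hölder's inequality and $E\xi_S^4\le3|S|^2$ give $\gamma_S\ge(3N)^{-1/2}$.

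Define $h(S)=\operatorname{sign}(\xi_S)/(\gamma_S\sqrt{3N})$ and $h(\emptyset)=0$. Then $|h|\le1$, and symmetry gives
$$I[w\in S]=\sqrt{3N}\,E[h(S)\xi_w].$$
Consequently,
$$K(z,z')=\sqrt{3N}\sum_\kappa E[s_\kappa(z)t_\kappa(z')],$$
where $\kappa$ runs over the keys. The functions $s_\kappa,t_\kappa$ take values in $[-1,1]$ and vanish unless $\kappa$ occurs in the corresponding list.

Apply Lemma S.1 to $(\pm s_\kappa,t_\kappa)$, sum over the keys, and average over the signs. The resulting budget is at most $C\sqrt N\,(qN^{1/p}+qN\cdot N^{1/p-1})$. ∎

### S.2 A Graph and Its Stars

Fix a finite set $\mathcal X$ and an integer $T\ge q$. Consider the group $\mathbb Z_3^{\mathcal X\times[T]}$, with standard basis $e_a$, $a\in\mathcal X\times[T]$. Let $H_*$ be the subgroup whose coordinates sum to zero in each block $\{x\}\times[T]$, and let $H_x=H_*+e_{(x,1)}$. These cosets are disjoint, and each has $3^{|\mathcal X|(T-1)}$ elements.

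Form a bipartite graph between $H_*$ and $\bigcup_xH_x$ by joining $v\in H_*$ to every $v+e_a$. The subgraph between $H_*$ and a single $H_x$ is $T$-regular.

Over $\mathbb Z_3$, a nonzero difference $e_a-e_b$ determines $(a,b)$. Hence distinct vertices on the same side have at most one common neighbour. Vertices on opposite sides have none. Writing $\Gamma(v)$ for the set of neighbours of $v$, we obtain
$$\big|\Gamma(v)\cap(\Gamma(v')\cup\{v'\})\big|\le1\qquad(v\ne v').\tag{4}$$

A *star* is a set consisting of a vertex, called a centre, and at most $T$ of its neighbours. Stars are sets, so an edge is the same star whichever endpoint is regarded as its centre. A *star cube* is a star-valued map
$$s\mapsto\{v\}\cup B\cup\{w_i:s_i=1\},$$
where $B\subset\Gamma(v)$ and $w_1,\dots,w_q$ are distinct elements of $\Gamma(v)\setminus B$.

Let $u_x$ and $u_*$ be the uniform laws on the singleton stars in $H_x$ and $H_*$.

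**Lemma S.3.** For each $x$ there is a signed measure $\lambda_x$ on stars such that $\|\lambda_x\|\le C/T$ and $u_x+\lambda_x-u_*$ is a linear combination of parity measures of star cubes.

*Proof.* Work in the $T$-regular graph on $H_*\cup H_x$. The stars centred at $v$ form a copy of $\{0,1\}^T$. Let $\beta_{v,\theta}$ be the law that includes each neighbour independently with probability $\theta$.

By Lagrange interpolation, there are $c_1,\dots,c_q$, depending only on $q$, such that $g'(0)=\sum_bc_bg(b/q)$ for every univariate polynomial $g$ of degree less than $q$. Put
$$\nu_v=\sum_{w\sim v}\big(\delta_{\{v,w\}}-\delta_{\{v\}}\big)-\sum_{b=1}^qc_b\beta_{v,b/q}.$$

Let $f$ be a multilinear polynomial of degree less than $q$ on $\{0,1\}^T$, and set $g(\theta)=f(\theta,\dots,\theta)$. Both sums in $\nu_v$ integrate $f$ to $g'(0)$, so $\nu_v$ annihilates $f$.

A function annihilated by the parity measures of all $q$-dimensional subcubes has vanishing discrete derivatives of order $q$, and so has degree less than $q$. By linear duality, $\nu_v$ lies in the span of these parity measures.

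Finally, consider
$$\frac1{T|H_*|}\Big(\sum_{v\in H_*}\nu_v-\sum_{v\in H_x}\nu_v\Big).$$
Each term $\delta_{\{v,w\}}$ from the first sum in $\nu_v$ occurs once with each sign and cancels. The terms $\delta_{\{v\}}$ contribute $u_x-u_*$. The remaining terms define $\lambda_x$, whose norm is at most $2\sum_b|c_b|/T$. ∎

**Lemma S.4.** Let $\ell\le T$. Suppose each point $z$ of a finite set is assigned stars $S_1(z),\dots,S_\ell(z)$ and a set $J(z)\subset[\ell]$ with $|J(z)|\le q$. Suppose $S_j(z)$ is a singleton whenever $j\notin J(z)$. Define
$$L(z,z')=\sum_{j\in J(z)\cup J(z')}I[S_j(z)\cap S_j(z')\ne\emptyset].$$
Then both $\pm L$ have the constant budget $CT^{1/2+1/p}$.

*Proof.* We express $L$ through matching kernels of size $T+1$.

The positions belonging to exactly one of $J(z),J(z')$ contribute $K_1+K_1^\top$. The set list of $K_1$ has the entries $(j,S_j(z))$ for $j\in J(z)$. Its element list has the entries $(j,w)$ for $j\notin J(z)$, where $S_j(z)=\{w\}$.

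For the other positions, fix a centre for every star and write
$$S=\{v\}\cup\{v+\omega e_a:a\in B\},$$
where $\omega=1$ if $v\in H_*$ and $\omega=-1$ otherwise. Let $R(S,S')=0$ if $\omega\ne\omega'$. Otherwise, let $R(S,S')$ count the pairs $(a,b)\in B\times B'$ with $a\ne b$ and $v+\omega e_a=v'+\omega e_b$. Then
$$I[S\cap S'\ne\emptyset]=I[v'\in S]+I[v\in S']-I[v'\in S,\ v\in S']+R(S,S').\tag{5}$$
Indeed, both sides equal one if $v=v'$. If the centres are on opposite sides, the stars can meet only at a centre. If the centres are distinct and on the same side, the stars can meet only at a common neighbour, and there is at most one.

Sum (5) over $j\in J(z)\cap J(z')$. In the following lists, $j$ runs over $J(z)$, and $S,v,\omega,B$ refer to $S_j(z)$.

*The first two terms* give $K_2+K_2^\top$, with set entries $(j,S)$ and element entries $(j,v)$.

*The third term* gives $-K_3$, where $K_3$ is symmetric. Its set entries are $((j,v),S)$, and its element entries are $((j,w),v)$ for $w\in S$.

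*For the fourth term*, choose a uniformly random subset $W\subset\mathcal X\times[T]$, and denote restriction of coordinates by $|_W$. Define $K_W$ by the set entries
$$\Big((j,\omega,v|_{W^c}),\ \{(v+\omega e_a)|_W:a\in B\cap W\}\Big)$$
and the element entries
$$\Big((j,\omega,(v+\omega e_b)|_{W^c}),\ v|_W\Big),\qquad b\in B\setminus W.$$
A match between $z$ and $z'$ corresponds exactly to a pair counted by $R$ with $a\in W$ and $b\notin W$. Each pair has this property with probability $1/4$. Since $R$ is symmetric, the fourth term gives $2E(K_W+K_W^\top)$.

Altogether,
$$L=(K_1+K_1^\top)+(K_2+K_2^\top)-\tfrac12(K_3+K_3^\top)+2E(K_W+K_W^\top),$$
and Lemma S.2 applies to each term. ∎

### S.3 Proof of Lemma 3.3

Let $T=A\ell$, where the integers $A\ge q$ and $\ell\ge1$ will be chosen at the end. We use the graph of Section S.2, and call the cubes of the given scaffold *old*.

**Step 1: points and kernel.** A *word* is a sequence $z=(x_j,S_j)_{j\in[\ell]}$ in which the $S_j$ are stars and all the $x_j$ lie in the image of a single old cube. Position $j$ is *regular* if $S_j=\{w\}$ with $w\in H_{x_j}$. Let $\mathcal X'$ be the set of words with at most $q$ irregular positions. Define
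$$\rho'(z,z')=r'+\frac1\ell\sum_{j=1}^\ell\Big\{\rho(x_j,x_j')-r\,I[S_j\cap S_j'\ne\emptyset]\Big\},\tag{6}$$
with $r'$ specified in the next step.

**Step 2: realizability.** Apply Definition 3.1 to a list containing one copy of $x$ for each $w\in H_x$. Since $\rho(x,x)=r$, we obtain $f_w\in L_p$ with
$$\|f_w-f_{w'}\|_p^p=\rho(x,x')-r\,I[w=w']\qquad(w\in H_x,\ w'\in H_{x'}).$$
For a word $z$, let $w_j$ be the element of $S_j$ if $j$ is regular, and a fixed element of $H_{x_j}$ otherwise. The kernel
$$\rho^\circ(z,z')=\frac1\ell\sum_j\|f_{w_j}-f_{w_j'}\|_p^p$$
is realizable, and
$$\rho'=\rho^\circ+r'+\frac r\ell\Delta,\qquad \Delta(z,z')=\sum_j\big\{I[w_j=w_j']-I[S_j\cap S_j'\ne\emptyset]\big\}.$$

Positions that are regular in both words contribute zero to $\Delta$. Thus $\Delta$ is a difference of two kernels covered by Lemma S.4, with $J(z)$ the set of irregular positions. It follows that $\rho'$ is realizable for
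$$r'=\frac{CrT^{1/2+1/p}}{\ell}=CrA^{1/2+1/p}\,\ell^{1/p-1/2}.\tag{7}$$

**Step 3: cubes.** The new family consists of all cubes with values in $\mathcal X'$ of the following two types.

- *Type I.* All stars are constant, and $x_j(s)=\phi(\theta_j(s))$ for one old cube $\phi$. For each $i,j$, the $i$th coordinate of $\theta_j(s)$ is one of the functions $0$, $1$ or $s_i$.
- *Type II.* All $x_j$ are constant. The star at one position runs through a star cube, and the other stars are constant.

Constant maps are of type I, so these cubes cover $\mathcal X'$.

Within any new cube, all the $x_j$ stay in one old cube, and the stars at a given position have a common centre. Hence every summand in (6) vanishes for two points of the same cube. This proves condition (i) of Definition 3.2.

For condition (ii), let $z=z(s)$ and $z'=z'(t)$ run through two new cubes.

If the first cube has type I, the intersection indicators in (6) do not depend on $s$. Condition (ii) for the two underlying old cubes gives an index $i$, common to all $j$, such that $\rho(x_j(s),x_j'(t))$ depends on $s$ only through $s_i$.

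If the first cube has type II, only one intersection indicator can depend on $s$. Let $v,v'$ be the common centres at that position in the two cubes. If $v=v'$, the indicator is constant. Otherwise, (4) shows that at most one of the $q$ free leaves can ever belong to the second star. So (ii) holds in both cases.

**Step 4: a hidden measure for each old cube.** Fix an old cube $\phi$. For $t\in\{0,\dots,\ell\}^q$, define $x(t)\in\mathcal X^\ell$ by
$$x_j(t)=\phi\big(I[j\le t_1],\dots,I[j\le t_q]\big).$$
For $\mathbf j=(j_1,\dots,j_q)\in[\ell]^q$, let $J_{\mathbf j}=\{j_1,\dots,j_q\}$. Define the signed measure
$$\Lambda_\phi=\sum_{\mathbf j\in[\ell]^q}\ \sum_{s\in\{0,1\}^q}(-1)^{|s|}\ \delta_x\otimes\bigotimes_{j\in J_{\mathbf j}}(u_{x_j}+\lambda_{x_j})\otimes\bigotimes_{j\notin J_{\mathbf j}}u_{x_j}.\tag{8}$$
In each summand, $x=x(\mathbf j-\mathbf 1+s)$, and the factor indexed by $j$ is the measure on the star $S_j$. Only positions in $J_{\mathbf j}$ can be irregular, so $\Lambda_\phi$ is supported on $\mathcal X'$.

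Replace the factors $u_{x_j}+\lambda_{x_j}$ by $u_*$, one at a time. By Lemma S.3, each replacement changes (8) by a linear combination of parity measures of type II.

For $j\notin J_{\mathbf j}$, the letter $x_j$ does not depend on $s$. After all replacements, the joint measure on the stars therefore does not depend on $s$. For each $\mathbf j$, the sum over $s$ is then a linear combination of parity measures of type I.

All cubes used here are regular outside $J_{\mathbf j}$, so they take values in $\mathcal X'$. Hence $\Lambda_\phi$ is hidden.

**Step 5: telescoping.** Let $D(x)$ be the set of words with $x_1=\dots=x_\ell=x$ and all positions regular. Its uniform law is $U_x=\delta_{(x,\dots,x)}\otimes u_x^{\otimes\ell}$. Expanding (8) gives
$$\Lambda_\phi=\sum_{J\subset[\ell],\,|J|\le q}\ \sum_t c_J(t)\ \delta_{x(t)}\otimes\bigotimes_{j\in J}\lambda_{x_j(t)}\otimes\bigotimes_{j\notin J}u_{x_j(t)},$$
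where
$$c_J=\sum_{\mathbf j:\,J_{\mathbf j}\supset J}\ \bigotimes_{i=1}^q(\delta_{j_i-1}-\delta_{j_i}).$$

For $J=\emptyset$, this telescopes to $(\delta_0-\delta_\ell)^{\otimes q}$. Since $x_j(\ell s)=\phi(s)$ for all $j$, the corresponding part of $\Lambda_\phi$ is $\sum_s(-1)^{|s|}U_{\phi(s)}$.

For general $J$, the set $\{\mathbf j:J_{\mathbf j}\supset J\}$ is a disjoint union of at most $(q+1)^q$ product sets. Each factor of these products is a singleton in $J$ or the set $[\ell]\setminus J$. Moreover,
$$\sum_{j\notin J}(\delta_{j-1}-\delta_j)=\delta_0-\delta_\ell-\sum_{j\in J}(\delta_{j-1}-\delta_j)$$
has norm at most $2q+2$. Hence $\|c_J\|\le C$, uniformly in $\ell$. Therefore
$$\Big\|\Lambda_\phi-\sum_s(-1)^{|s|}U_{\phi(s)}\Big\|\le C\sum_{b=1}^q\binom\ell b\Big(\frac CT\Big)^b\le\frac CA.\tag{9}$$

**Step 6: parameters.** Write $\sigma=\sum_\phi a_\phi\,\partial\phi$ and put $\sigma'=\sum_\phi a_\phi\Lambda_\phi$. By (9), we can choose $A$ so that (c) holds for every $\ell$.

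With $A$ fixed, (7) tends to zero as $\ell\to\infty$, because $p>2$. Choose $\ell$ so that $r'\le\eta$ and $\ell/|H_*|\le\eta$.

Part (a) follows from (6) and the disjointness of the $H_x$. In particular, two independent words from $U_x$ agree at some position with probability at most $\ell/|H_*|$. For (b), take $x$ in an old cube containing all the $x_j$ of $z$, and use (6). The bound on $\max\rho'$ is also immediate from (6). ∎

### S.4 Proof of Theorem 3.4

Start with $\mathcal X_0=\{0,1\}$, the kernel $\rho_0\equiv r_0=1$, and the single cube $s\mapsto|s|\bmod2$. This is a scaffold, and $\sigma_0=\delta_0-\delta_1$ is hidden.

Obtain $(\mathcal X_{j+1},\rho_{j+1},r_{j+1},\sigma_{j+1})$ from level $j$ by Lemma 3.3 with tolerance $\eta_j$, where
$$\eta_0\le\varepsilon/4,\qquad \eta_j\le\min(r_j,\eta_{j-1})/2\quad(j\ge1).$$
Each $\eta_j$ may be chosen arbitrarily small after level $j$ has been built. We have $r_{j+1}\le r_j/2$. Put $\tau_j=\sum_{i>j}r_i>0$.

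**The space.** A *thread from level $j$* is a sequence $z=(z_i)_{i\ge j}$ with $z_i\in\mathcal X_i$ and $z_{i+1}\in D(z_i)$. Let $\mathcal Z_j$ be the set of these threads. The sets $D(x)$ are disjoint, so deleting the first term identifies $\mathcal Z_j$ with a subset of $\mathcal Z_{j+1}$. Let $\mathcal Z=\bigcup_j\mathcal Z_j$.

By Lemma 3.3(a), $\rho_i(z_i,z_i')$ changes by at most $r_i$ from level $i$ to level $i+1$. Denote its limit by $d(z,z')^p$. For $z,z'\in\mathcal Z_j$,
$$|d(z,z')^p-\rho_j(z_j,z_j')|\le2r_j,\tag{10}$$
$$d(z,z')^p=\rho_j(z_j,z_j')+\tau_j\quad\text{if }z_j\ne z_j'.\tag{11}$$
Thus $d$ vanishes exactly on the diagonal. By realizability, each finite distance matrix of $d$ is a limit of distance matrices in $L_p$. In particular, $d$ is a metric.

By (10), $\mathcal Z_j$ is covered by $|\mathcal X_j|$ sets of diameter at most $(3r_j)^{1/p}$. By Lemma 3.3(b) and (10), every point of $\mathcal Z_{j+1}$ is within $(3r_j)^{1/p}$ of $\mathcal Z_j$. These numbers are summable, so $\mathcal Z$ is totally bounded. By (F1), it embeds isometrically in $L_p$. Let $\mathcal K$ be its closure, which is compact.

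**The measure.** For $x\in\mathcal X_j$, let $K_x$ be the set of threads from level $j$ that start at $x$. By (10), $K_x$ is a continuous image of the path space of a finitely branching tree, so it is compact. At a given level, these sets are disjoint.

Let $\mu_x$ be the Borel law on $K_x$ obtained by choosing each successor uniformly, and put $\tilde\sigma_j=\sum_x\sigma_j(x)\mu_x$. Since $\mu_x=\sum_zU_x(z)\mu_z$, Lemma 3.3(c) gives $\|\tilde\sigma_{j+1}-\tilde\sigma_j\|\le\eta_j$. There is therefore a limit $\sigma$ with
$$\|\sigma-\tilde\sigma_j\|\le2\eta_j.\tag{12}$$

Let $a_1,\dots,a_k\in\mathcal Z$, and let $F$ be continuous. By (1), (10), uniform continuity, and the boundedness of $\|\sigma_j\|=\|\tilde\sigma_j\|$,
$$\int F\big(d(a_1,z)^p,\dots,d(a_k,z)^p\big)\,d\tilde\sigma_j(z)\longrightarrow0.$$
So the integral against $\sigma$ is zero. By continuity, this holds for all $a_1,\dots,a_k\in\mathcal K$. In particular, $\sigma(\mathcal K)=0$.

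Let $K_0,K_1$ be the two thread sets at level zero. By (12),
$$\sigma^+(K_0)\ge1-2\eta_0,\qquad \sigma^-(K_1)\ge1-2\eta_0,\qquad \|\sigma^+\|=\|\sigma^-\|\le1+2\eta_0.$$
The mutually singular laws $P=\sigma^+/\|\sigma^+\|$ and $Q=\sigma^-/\|\sigma^-\|$ satisfy (a) and the mass bounds in (b).

Finally, (11) gives $d^p=1+\tau_0$ between $K_0$ and $K_1$, while Lemma 3.3(b) gives $d^p\le1+\tau_0$ everywhere. ∎

### S.5 Proof of Theorem 4.1

We first record a consequence of (F2). *If two laws on an integer lattice have the same finite support, mean and covariance, the total variation distance between their $t$-fold convolutions tends to zero.*

To see this, translate a support point to zero and identify the generated subgroup with $\mathbb Z^D$. The case $D=0$ is trivial. Otherwise, (F2) shows that the two mass functions differ uniformly by $o(t^{-D/2})$. A ball of radius $R\sqrt t$ around the common mean contains $O_R(t^{D/2})$ lattice points, and by Chebyshev's inequality it misses mass $O(R^{-2})$. Let $t\to\infty$ and then $R\to\infty$.

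Run the construction of Section S.4 with $k=2(m-1)$. For a nonzero signed measure $\nu$ of total mass zero, define
$$P[\nu]=\frac{(1-\varepsilon)\nu^++\varepsilon\nu^-}{\|\nu^+\|},\qquad Q[\nu]=P[-\nu],\qquad M[\nu]=\frac{P[\nu]+Q[\nu]}2.$$
The laws in the theorem will be $P[\sigma]$ and $Q[\sigma]$, which are at distance $1-2\varepsilon$.

**Step 1: reduction to counts.** Fix a level $j\ge1$. Consider observations in $\mathcal X_j$, with patterns computed from $\rho_j$. Let $v(x)$ be the integer vector of all indicators
$$I[\rho_j(a_1,x)=t_1,\dots,\rho_j(a_{m-1},x)=t_{m-1}],$$
where the $a_i$ range over $\mathcal X_j$ and the $t_i$ over the values of $\rho_j$. Let $V$ be the linear span of its coordinate functions.

A product of two coordinates involves at most $k$ points. By (1), $v$ has the same mean and covariance under $P[\sigma_j]$, $Q[\sigma_j]$ and $M[\sigma_j]$. It also has the same support under these laws, because $0<\varepsilon<1$.

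We claim that $\Pi_{n,m}$ is a function of the two sums $\sum_{i:Y_i=\pm1}v(Z_i)$. Let $b\le m$, and consider any function of the matrix $(\rho_j(x_a,x_{a'}))_{a,a'\le b}$. The diagonal of this matrix is constant, so every one-variable section of the function lies in $V$. Hence the function lies in $V^{\otimes b}$.

Its sum over all index tuples with prescribed labels, allowing repetitions, is therefore a polynomial in the two sums. Inclusion–exclusion over coincident indices expresses sums over distinct tuples through sums of this kind. This proves the claim.

**Step 2: choice of $n_j$.** Let $\Pi^{(0)}=\Pi_{n,m}$. Compute $\Pi^{(1)},\dots,\Pi^{(j)}$ after $j$ independent uniform permutations of the labels.

Condition on the labels and permutations, which have the same law under both hypotheses. The $j+1$ labelings divide the indices into $2^{j+1}$ classes. By Step 1, the sums of $v$ over these classes determine $(\Pi^{(0)},\dots,\Pi^{(j)})$.

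The class sums are conditionally independent, and each has i.i.d. summands. For fixed $j$, every class size tends to infinity in probability as $n\to\infty$. By the consequence of (F2) above, we can choose $n_j\in\mathcal N$, larger than all previous choices, so that the laws of $(\Pi^{(0)},\dots,\Pi^{(j)})$ under $(P[\sigma_j],Q[\sigma_j])$ and $(M[\sigma_j],M[\sigma_j])$ are within $1/j$ in total variation.

We then continue the construction with $\eta_j\le n_j^{-3}$.

**Step 3: passage to $L_p$.** The maps $P[\cdot]$, $Q[\cdot]$ and $M[\cdot]$ are Lipschitz in total variation on the set $\{\|\nu^+\|\ge1/2\}$, which contains $\sigma$ and every $\tilde\sigma_j$. By (12), replacing $\sigma$ by $\tilde\sigma_j$ changes the law of a sample of size $n_j$ by $O(n_j\eta_j)$.

The sets $K_x$ are disjoint. A sample based on $\tilde\sigma_j$ is therefore obtained by drawing a sample on $\mathcal X_j$ as in Step 2, and extending each observation to an independent random thread.

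By Lemma 3.3(a) and (11), with probability at least $1-n_j^2\eta_j$, every pair of distinct observations satisfies
$$d(z,z')^p=\rho_j(z_j,z_j')+\tau_j,$$
including the pairs with $z_j=z_j'$. On this event, the patterns in $L_p$ are a fixed function of the patterns on $\mathcal X_j$.

Thus the laws of $(\Pi^{(0)},\dots,\Pi^{(j)})$ under $(P,Q)$ and $(M,M)$ are within $1/j+O(1/n_j)$. This proves (a).

**Step 4: permutation tests.** Let $\pi$ be the exact permutation p-value of a statistic of order $m$. Let $G_b$ be the value of the statistic at $\Pi^{(b)}$, and set
$$\hat\pi=\frac{1+\#\{b\in[j]:G_b\ge G_0\}}{j+1}.$$
Given the data, the count is binomial with parameters $j$ and $\pi$. Hence $E|\hat\pi-\pi|\le2/\sqrt j$ under any law.

Under $(M,M)$, the $G_b$ are exchangeable, so $\Pr(\hat\pi\le u)\le u$ for all $u\ge0$. By Step 3, for every $\delta>0$,
$$\Pr\nolimits_{P,Q}(\pi\le\alpha)\le\Pr\nolimits_{P,Q}(\hat\pi\le\alpha+\delta)+o(1)\le\alpha+\delta+o(1).$$
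This proves (b). ∎

### S.6 Proof of Theorem 4.2

For the positive statements, we use a U-statistic of degree $m$ with kernel in $[-1,1]$, and reject when it exceeds $\{2\log(1/\alpha)/\lfloor n/m\rfloor\}^{1/2}$. By (F3), this test is universally consistent provided that $n/m\to\infty$, the mean is zero under the null, and the mean is eventually bounded below by a positive constant under each alternative.

**Part (a).** Take the kernel $Y_1Y_2\exp(-\|Z_1-Z_2\|_p^p)$. Its mean is one quarter of a squared maximum mean discrepancy. By (F4), this is zero when $P=Q$ and positive otherwise.

**Part (b), sufficiency.** This argument works in any separable metric space. Let $m=\min(m_n,\lfloor\sqrt n\rfloor)$, which tends to infinity. Let $c_b(z)$ be the index of the point nearest to $z$ among $Z_3,\dots,Z_{b+2}$, with ties broken by index. Use the kernel
$$Y_1Y_2\sum_{b=1}^{m-2}2^{-b}\,I[c_b(Z_1)=c_b(Z_2)].$$
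With $\nu=(P-Q)/2$, its mean is $\sum_{b\le m-2}2^{-b}\theta_b$, where
$$\theta_b=E\sum_i\nu(\{z:c_b(z)=i\})^2\ge0.$$
The mean is zero under the null. It remains to show that some $\theta_b$ is positive when $\nu\ne0$.

Suppose all $\theta_b$ vanish. Almost surely, all these cells have $\nu$-measure zero, and $Z_3,Z_4,\dots$ is dense in the support of $M$. For bounded continuous $g$, dominated convergence gives
$$\int g\,d\nu=\lim_{b\to\infty}\int g(Z_{c_b(z)})\,d\nu(z)=0.$$
Hence $\nu=0$.

**Part (b), necessity.** If $m_n\not\to\infty$, there are $m$ and an infinite set $\mathcal N$ such that $m_n\le m\le n$ on $\mathcal N$. A statistic of smaller order also has order $m$. Apply Theorem 4.1. Along $n_j$, every permutation test, and every other test of order $m$ with asymptotic level $\alpha$ under $(M,M)$, has asymptotic power at most $\alpha<1$.

For $C[0,1]$, embed the example from $L_4$ isometrically by the Banach–Mazur theorem. ∎

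### S.7 Proof of Theorem 4.3

**Part (a).** Condition on the labels and on the test's randomness. Fix a possible sequence of queried pairs. The indicator that the test makes exactly these queries and rejects is a function of the corresponding distances.

With all other observations fixed in $\mathcal K$, this function depends on $Z_i$ through at most $k$ distances. By Theorem 3.4(a) and Fubini's theorem, replacing the law of $Z_i$ by $M$ leaves its expectation unchanged. Make this replacement for each $i$, and sum over the finitely many query sequences.

**Part (b).** Theorem 3.4(a) gives $E[Yf(Z)]=\frac12\int f\,d(P-Q)=0$. Jensen's inequality yields $E\varphi(Yf(Z))\ge\varphi(0)$. The Bayes error is zero because $P$ and $Q$ are mutually singular. ∎
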